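# Closed-Loop versus Open-Loop Scheduling in Linear-Quadratic Games: Nearly Matching Square-Root Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we ask how much a player in a noisy linear-quadratic differential game can gain by letting its transmission times depend on the state. We use the slotted model of Aggarwal, Başar and Maity under their Riccati hypotheses, which require a stable plant. A policy of the minimizer is judged by its worst-case excess cost, transmissions included, over the game with free continuous communication, against an opponent who observes the state. We first construct games with $n$ states in which a quadratic threshold scheduler beats every open-loop schedule by a factor of order $\sqrt{n/\ln n}$. We then prove that the factor never exceeds an absolute constant times $\sqrt n$. This bound covers every transmission price, every causal randomized scheduler, and every controller that is a deterministic function of its information, including controllers that learn from silence. The largest possible value of closed-loop scheduling in this model is thus determined up to a factor of order $\sqrt{\ln n}$.

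## I. Introduction

A controller that receives its measurements over a costly link must be paired with a rule for when to transmit. In pursuit, perimeter defense and network security, this rule is used against an opponent who can exploit the controller's ignorance between transmissions. An *open-loop* rule draws the transmission times without looking at the state. A *closed-loop* rule watches the state and can react to the opponent, but it is much harder to optimize.

Aggarwal, Başar and Maity [1] study this co-design problem for a linear-quadratic (LQ) stochastic differential game in which each player consists of a scheduler and a remote controller. They compute scheduling equilibria within a class of open-loop Bernoulli policies. They close by proposing two extensions: closed-loop schedulers, and controllers that use the information carried by the absence of a transmission. We determine, up to a logarithmic factor, how far these two extensions together can lower the excess cost that the minimizer can guarantee.

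### A. Related Work

*1) Networked control systems:* For a scalar integrator driven by noise, threshold sampling has one third of the variance of periodic sampling at the same rate [2]. For $n$-dimensional integrators the corresponding gain lies between $1+2/n$ and $3$ [3], so it does not grow with the dimension. Globally optimal triggering for a single player is studied in [4].

For an adversarial disturbance without noise, the sampled-data problem is treated in [5]. Periodic sampling is the slowest fixed pattern that attains a given $H^\infty$ level [6]. Event-triggered $H^\infty$ controllers can sample no faster than the optimal periodic one, and typically slower [7]. Under technical assumptions, however, a deterministic trigger cannot strictly improve both the $\ell_2$ gain and the worst-case rate [8].

*2) Networked games:* In [9], a minimizer with costly sensing faces a maximizer whose policy is fixed. In [10], the maximizer of a noise-free game may exploit the minimizer's estimation error. That paper identifies a dilemma for the maximizer: effort invested in the error is lost if a transmission arrives. Both of our results build on this observation.

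The comparisons in [2], [3], [8] concern noise alone or an opponent alone, and we know of no earlier bound on the gain from closed-loop scheduling when both are present. Under the hypotheses of [1], and for the worst-case excess cost defined in Section II, our contributions are as follows.

1. **A growing advantage.** We construct games in which a threshold scheduler, used with the controller of [1], improves on every open-loop policy by a factor of order $\sqrt{n/\ln n}$ (Theorem 1).
2. **A nearly matching limit.** The controller of [1], with suitable independent and identically distributed (i.i.d.) gaps between transmissions, comes within a factor $O(\sqrt n)$ of every closed-loop policy with a deterministic controller (Theorem 2).

**Organization:** Section II formulates the problem and Section III collects preliminaries. Section IV presents the construction, Section V the general bound, and Section VI the conclusions. The longer proofs are in the Appendices.

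**Notations:** We write $\|y\|_X^2=y^\top Xy$ and $a_+=\max(a,0)$. The $L^p$ norm of a random variable is $\|\cdot\|_{L^p}$. The relation $a\lesssim b$ means $a\le cb$ for an absolute constant $c$, which depends on no parameter of the game.

## II. Problem Formulation

### A. The Game and its Excess Cost

The state $x\in\mathbb R^n$ obeys
$$dx=(Ax+B_1u_1+B_2u_2)\,dt+G\,dW, \tag{1}$$
where $W$ is a standard Brownian motion independent of the Gaussian initial state. Player $\mathrm P_1$ minimizes, and $\mathrm P_2$ maximizes, the long-run average of $\|x\|_Q^2+\|u_1\|_{R_1}^2-\|u_2\|_{R_2}^2$, where $Q\succeq0$ and $R_i\succ0$. We adopt the hypotheses of [1, Theorem 2], but do not use its conclusion.

**Assumption 1.** The pair $(A,B_1)$ is stabilizable and $(A,Q^{1/2})$ is observable. The equation
$$A^\top P+PA+Q+P(B_2R_2^{-1}B_2^\top-B_1R_1^{-1}B_1^\top)P=0 \tag{2}$$
has a minimal positive semidefinite solution $P$. The equation
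$$A^\top Y+YA+Q+YB_2R_2^{-1}B_2^\top Y=0 \tag{3}$$
has a solution $Y\succeq0$.

In the notation of [1], $Y=-\tilde P_{11}$. Observability and (3) force $A$ to be Hurwitz. Define
$$B=B_2R_2^{-1/2},\qquad C=R_1^{-1/2}B_1^\top P,\qquad F=A+BB^\top P,$$
$$z=R_1^{1/2}u_1+Cx,\qquad w=R_2^{1/2}u_2-B^\top Px .$$
The signals $z$ and $w$ are the players' deviations from their perfect-information policies, and (1) becomes
$$dx=(Fx+B_1u_1+Bw)\,dt+G\,dW. \tag{4}$$

As in [1, Section V], transmissions occur at multiples of a slot length, which we take as the unit of time. The initial state is transmitted. Each later transmission costs $\lambda>0$, and $n_1(m)$ counts those in $\{1,\dots,m\}$.

Let $J^*=\operatorname{tr}(PGG^\top)$. By completion of squares, the expected running cost on $[0,m]$ equals
$$mJ^*+\mathbb E\int_0^m(\|z\|^2-\|w\|^2)\,dt+\mathbb E\|x(0)\|_P^2-\mathbb E\|x(m)\|_P^2 .$$
Following [1], we work with the completed-square form, and define the *excess cost*
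$$\mathcal J=\limsup_{m\to\infty}\frac1m\,\mathbb E\Big[\int_0^m(\|z\|^2-\|w\|^2)\,dt+\lambda n_1(m)\Big]. \tag{5}$$
The original average cost of $\mathrm P_1$, including its own transmissions, is at most $J^*+\mathcal J$. The two are equal whenever $\mathbb E\|x(m)\|^2=o(m)$.

### B. Information Structures and Security Levels

A policy $\mu$ of $\mathrm P_1$ has two measurable parts.

- The *scheduler* decides at each integer time whether to transmit the current state. It may use the state history, its past decisions and a private random seed.
- The *controller* chooses $u_1(t)$ as a deterministic function of $t$ and of the samples received so far, together with their times. This function is locally square-integrable in $t$. It may be nonlinear and may exploit silence.

The policy is *open-loop* if the scheduler uses only its seed. Periodic and Bernoulli schedules are examples.

Player $\mathrm P_2$ knows $\mu$, but not the seed. It chooses $w$ causally from $x(0)$, $GW$, the past transmission times and a seed of its own, subject to $\mathbb E\int_0^m\|w\|^2dt<\infty$ for every $m$. A player who observes the state and the transmissions can recover $GW$ from (4). We compare the security levels
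$$V_{\rm ol}=\inf_{\mu\text{ open-loop}}\ \sup_w\mathcal J,\qquad V_{\rm cl}=\inf_{\mu}\ \sup_w\mathcal J .$$
The choice $w=0$ shows that $0\le V_{\rm cl}\le V_{\rm ol}$.

## III. Background and Preliminaries

We call the controller of [1] the *nominal controller*. It applies $u_1=-R_1^{-1}B_1^\top P\hat x$, where $\dot{\hat x}=F\hat x+B_1u_1$ and $\hat x$ is reset to $x$ at each transmission.

Now take any controller and restart the clock at an integer time. By (4), until the next transmission,
$$z=\zeta+C\xi+Cq,\qquad d\xi=F\xi\,dt+G\,dW,\qquad \dot q=Fq+Bw, \tag{6}$$
with $\xi(0)=q(0)=0$. The *offset* $\zeta$ is the trajectory that $z$ would follow with $w=0$, no further noise and no further transmission. It is known to $\mathrm P_2$ when the clock restarts. For the nominal controller restarted at a transmission, $\zeta=0$ and $x-\hat x=\xi+q$.

**Lemma 1.** *Under Assumption 1, $X_\infty:=Y-P$ is positive semidefinite and solves*
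$$F^\top X+XF+C^\top C+XBB^\top X=0. \tag{7}$$
*Consequently, every input $w$ satisfies*
$$d(t):=\int_0^t(\|w\|^2-\|Cq\|^2)=\|q(t)\|_{X_\infty}^2+\int_0^t\|w-B^\top X_\infty q\|^2\ \ge0. \tag{8}$$

*Proof.* Subtracting (2) from (3) gives (7). Start the Riccati differential equation associated with (2) at zero. By the comparison theorem [11, Ch. 4], its solution is nondecreasing and stays below the supersolution $Y$. Its limit is a positive semidefinite solution of (2), so $P\preceq Y$. Differentiating $\|q\|_{X_\infty}^2$ gives (8). ∎

Thus $\mathrm P_2$ cannot profit from its own input alone. It profits only by correlating $Cq$ with the noise response or with the offset, and $d(t)$ is what it has invested in doing so.

## IV. A Game with a Large Closed-Loop Advantage

Fix $N\ge1$. Choose $\omega_1,\dots,\omega_N\in(0,\frac1{4N}]$ so that $2\pi,\omega_1,\dots,\omega_N$ are rationally independent. On $\mathbb R^{2N}$, let $\Omega$ be block diagonal with blocks $\omega_j\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$, and put
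$$a=(1,0,\dots,1,0)^\top,\qquad S=I+aa^\top,\qquad M=S^2-\Omega^\top S-S\Omega .$$
Since $\|\Omega^\top S+S\Omega\|\le2N\|\Omega\|\le\frac12$, we have $M\succeq\frac12I$. For $y\in\mathbb R^{2N}$ with planar blocks $y_j$, write $\|y\|_1=\sum_j\|y_j\|$ and $\|y\|_\infty=\max_j\|y_j\|$.

By Kronecker's theorem [12, Ch. 23], the points $k(\omega_1,\dots,\omega_N)$, $k\ge0$, are dense modulo $2\pi$. Hence, for some integer $L$, the first $L$ of them approximate every point of the torus within $\pi/3$ in each coordinate. It follows that
$$\max_{k\in\{0,\dots,L-1\}}a^\top e^{-\Omega k}y\ \ge\ \tfrac12\|y\|_1\qquad\text{for all }y. \tag{9}$$

Set $\varepsilon=1/(144L^2N)$ and $\delta=\varepsilon/\sqrt N$, and define
$$F=\begin{bmatrix}\Omega-S&0\\0&\Omega-\varepsilon I\end{bmatrix},\quad B=\begin{bmatrix}I\\0\end{bmatrix},\quad G=\begin{bmatrix}0\\ \sqrt{2\varepsilon}\,I\end{bmatrix},\quad C=\begin{bmatrix}M^{1/2}&\delta M^{-1/2}\end{bmatrix}.$$
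The game has $n=4N$ states, $\lambda=1$, $R_1=R_2=I$, and
$$A=F-BB^\top,\quad B_1=C^\top,\quad B_2=B,\quad Q=C^\top C+BB^\top-F-F^\top. \tag{10}$$

In (6), $q$ now occupies the first $2N$ coordinates and $\xi$ the last $2N$. We identify each with its nonzero part. With $v=w-Sq$,
$$\dot q=\Omega q+v,\qquad d\xi=(\Omega-\varepsilon I)\xi\,dt+\sqrt{2\varepsilon}\,dW. \tag{11}$$
When $\zeta=0$, expanding the squares gives
$$\|z\|^2-\|w\|^2=2\delta\,q^\top\xi+\delta^2\|\xi\|_{M^{-1}}^2-\|v\|^2-\tfrac{d}{dt}\|q\|_S^2 . \tag{12}$$

**Theorem 1.** *The game (10) satisfies Assumption 1 with $P=I$, and the following hold.*

1. *Every open-loop policy, with any admissible controller, has $\sup_w\mathcal J\ge\varepsilon/2$.*
2. *Let $\mathrm P_1$ use the nominal controller and transmit at time $k$ if and only if $\|q(k^-)\|_S^2\ge2$, where $q$ is the first half of $x-\hat x$. Then*
$$\sup_w\mathcal J\le12\,\varepsilon\sqrt{\ln(eN)/N}.$$

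*Proof.* See Appendix I. ∎

Equation (12) shows the mechanism. The maximizer earns by keeping $q$ parallel to $\xi$, and forfeits $\|q\|_S^2$ at each transmission. At times chosen blindly, the $N$ oscillators have unrelated phases, and the average forfeit is of order $\|q\|^2$. A scheduler that watches $q$ can wait until the phases line up, when the forfeit is of order $\|q\|_1^2$. In effect, it confines the maximizer to an $\ell_1$ ball in place of a Euclidean ball. The attainable correlation with $\xi$ then falls from $\|\xi\|\approx\sqrt N$ to $\|\xi\|_\infty\approx\sqrt{\ln N}$.

**Remark 1.** The opponent used for part 1 needs only the transmission times and the state at integer times. It is therefore available in the two-sided game of [1], by transmitting in every slot. Consider that game with completed-square costs, $\lambda_{11}=1$, $\lambda_{12}=0$ and $\lambda_{22}\le\varepsilon/4$. If $\mathrm P_1$ uses a Bernoulli scheduler, any best response of $\mathrm P_2$ leaves it an excess cost of at least $\varepsilon/2-\lambda_{22}\ge\varepsilon/4$. So at any equilibrium within the Bernoulli class, a unilateral switch to the policy of part 2 leaves $\mathrm P_1$ with at most a fraction $48\sqrt{\ln(eN)/N}$ of its excess cost.

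## V. A Limit on the Closed-Loop Advantage

**Theorem 2.** *There is an absolute constant $c$ such that, for every game with $n$ states satisfying Assumption 1 and every $\lambda>0$,*
$$V_{\rm ol}\le c\sqrt n\;V_{\rm cl}.$$
*This remains true if the infimum defining $V_{\rm ol}$ is restricted to the nominal controller with bounded i.i.d. gaps.*

### A. Open-Loop Schedules

Fix an integer $T\ge1$ and a probability vector $\pi$ on $\{1,\dots,T\}$. For $0\le t<T$, define the nonincreasing weight $s(t)=1+\sum_{k>t}\pi_k\in[1,2]$. Let $X$ be the continuous solution of
$$-\dot X=F^\top X+XF+sC^\top C+s^{-1}XBB^\top X,\qquad X(T)=0. \tag{13}$$
This solution exists on $[0,T]$. Within a slot, $X/s$ solves the Riccati differential equation associated with (7), and $X/s$ can only decrease when a slot boundary is crossed backward. Comparison therefore gives $0\preceq X/s\preceq X_\infty$. Put
$$\rho(t)=\operatorname{tr}(G^\top X(t)G),\qquad \Gamma(\pi)=\int_0^T\rho\,dt,\qquad \Gamma_T=\min_\pi\Gamma(\pi).$$
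The minimum exists because $X$ depends continuously on $\pi$.

**Proposition 1.** *For every $T$, the nominal controller with suitable i.i.d. gaps in $\{1,\dots,T\}$ has $\sup_w\mathcal J\le(\Gamma_T+2\lambda)/T$.*

*Proof.* See Appendix II. ∎

### B. A Policy for the Maximizer

The next result is the main step. It shows that once open-loop schedules concede $\lambda$ over a horizon, $\mathrm P_2$ can secure an amount of order $\lambda/\sqrt n$ against any stopping rule and any offset.

**Proposition 2.** *There is an absolute constant $c_0>0$ with the following property. Suppose that $\Gamma_T\ge\lambda$, and let $\zeta\in L^2[0,T]$ be deterministic. Then $\mathrm P_2$ has a causal input $w$ and a randomized stopping time $\sigma\in\{1,\dots,T\}$ such that*
$$\mathbb E\Big[\int_0^\theta(\|\zeta+C\xi+Cq\|^2-\|w\|^2)\,dt+\lambda\mathbf 1_{\theta<\sigma}\Big]\ge\frac{c_0\lambda}{\sqrt n} \tag{14}$$
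*for every randomized stopping time $\theta\in\{1,\dots,\sigma\}$. The choice is measurable in $\zeta$, and $\mathbb E\int_0^T\|w\|^2dt$ is bounded uniformly in $\zeta$.*

*Proof.* See Appendix III. ∎

*Proof of Theorem 2.* If $\Gamma_T<\lambda$ for all $T$, Proposition 1 gives $V_{\rm ol}=0$. Otherwise, let $T$ be the least integer with $\Gamma_T\ge\lambda$.

Suppose that $T\ge2$. Proposition 1 with horizon $T-1$ gives $V_{\rm ol}\le6\lambda/T$. Against an arbitrary policy, let $\mathrm P_2$ play in phases. At the start of each phase it computes the offset in (6) and applies Proposition 2. The phase ends at $\sigma$ or at the next transmission, whichever comes first.

Cut the last phase at time $m$. Every other phase that ends before its $\sigma$ ends with a transmission, and at least $m/T$ phases start before $m$. Apply (14) conditionally on the history at the start of each phase, and sum. The expectation in (5) is then at least $mc_0\lambda/(T\sqrt n)-\lambda$. Hence $V_{\rm cl}\ge c_0\lambda/(T\sqrt n)$, as required.

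Suppose that $T=1$. Then $s=2$ and $V_{\rm ol}\le3\Gamma_1$. Let $\mathrm P_2$ restart (6) in every slot and play $w=\frac12B^\top X(\xi+q)$. Since $\xi+q$ has mean zero, the offset cannot lower its expected gain. By (17) in Appendix II, it earns at least $\Gamma_1/2$ per slot. Thus $V_{\rm ol}\le6V_{\rm cl}$. ∎

**Corollary 1.** *Let $\Delta(n)$ be the least number such that $V_{\rm ol}\le\Delta(n)V_{\rm cl}$ for all games with $n$ states satisfying Assumption 1 and all $\lambda>0$. For $n\ge4$,*
$$\frac1{64}\sqrt{\frac n{\ln n}}\ \le\ \Delta(n)\ \le\ c\sqrt n .$$

*Proof.* Take $N=\lfloor n/4\rfloor\ge n/7$ in Theorem 1. Before forming (10), pad $F$ with diagonal entries $-1$, and pad $B$, $C$ and $G$ with zeros. The ratio of the two bounds is $\frac1{24}\sqrt{N/\ln(eN)}$, and $eN\le n$. The upper bound is Theorem 2. ∎

## VI. Conclusions & Discussion

Under the hypotheses of [1], closed-loop scheduling can divide the minimizer's guaranteed excess cost by $n^{1/2+o(1)}$, and by no more. A threshold rule with the nominal controller already attains this exponent, so inference from silence cannot raise it. The growth with $n$ is caused by the opponent. If $B_2=0$, Case 1 in Appendix III always applies, and the bound in Theorem 2 holds without the factor $\sqrt n$.

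Several questions remain. We have not closed the gap of $\sqrt{\ln n}$ in Corollary 1. Our example has widely separated time scales, since $L$ is at least exponential in $N$, and the advantage may be smaller for well-conditioned plants. The schedule in Theorem 2 is in general not Bernoulli. Finally, that theorem does not cover unstable plants, or a scheduler and a controller that share secret randomness.

## Appendix I: Proof of Theorem 1

### A. The hypotheses

Since $F+F^\top\prec0$, the matrices $F$ and $A$ are Hurwitz and $Q\succ BB^\top$. This gives stabilizability and observability. Substitution shows that $P=I$ solves (2).

To see that $I$ is minimal, let $P'\succeq0$ be any solution of (2). In the noise-free game, play $u_1=-B_1^\top P'x$ and $u_2=B^\top x$. Completing squares once with $I$ and once with $P'$ yields
$$\|x(0)\|^2-\|x(t)\|^2\le\int_0^t\big(\|x\|_{Q-BB^\top}^2+\|u_1\|^2\big)\le\|x(0)\|_{P'}^2 .$$
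The right inequality makes $x$ square-integrable on $[0,\infty)$. The left one then gives $I\preceq P'$.

Finally, let $K$ solve the Lyapunov equation
$$(\Omega-\varepsilon I)^\top K+K(\Omega-\varepsilon I)+\delta^2M^{-1}+(\delta/\varepsilon)^2I=0 .$$
A block-by-block check shows that
$$X_\infty=\begin{bmatrix}S&(\delta/\varepsilon)I\\(\delta/\varepsilon)I&K\end{bmatrix}$$
solves (7). It is positive semidefinite because $F$ is Hurwitz and $F^\top X_\infty+X_\infty F\preceq0$. Hence $Y=I+X_\infty\succeq0$ solves (3).

### B. Open-loop policies

Condition on the scheduler's seed, so that the transmission times are deterministic. Restart (6) at each of them. With $\kappa=1/(3\sqrt N)$, let $\mathrm P_2$ play $w=Sq+v$, where
$$v=\varepsilon(\kappa\bar\xi-q),\qquad \bar\xi(t)=e^{(\Omega-\varepsilon I)(t-\lfloor t\rfloor)}\xi(\lfloor t\rfloor).$$
The input $u_2=B^\top x+w$ can be computed from the transmission times and the state at integer times. These data determine $u_1$ and $\xi(\lfloor t\rfloor)$, and the block $B^\top x$ evolves without noise.

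Solving (11) gives
$$q(t)=\varepsilon\kappa\sqrt{2\varepsilon}\int_0^t(t-\lceil r\rceil)_+\,e^{(\Omega-\varepsilon I)(t-r)}\,dW(r).$$
Note that $t-r-1\le(t-\lceil r\rceil)_+\le t-r$. The Itô isometry gives $\mathbb Eqq^\top\preceq\frac12\kappa^2I$ and $\mathbb E\bar\xi\bar\xi^\top\preceq I$. Since $\operatorname{tr}S=3N$,
$$\mathbb E\|q\|_S^2\le\tfrac16,\qquad \mathbb E\|v\|^2\le2\varepsilon^2\kappa^2(2N+N)=\tfrac23\varepsilon^2 .$$
The isometry also gives
$$2\delta\,\mathbb E\,q(t)^\top\xi(t)\ \ge\ \tfrac43\varepsilon\int_0^{\varepsilon t}2(u-\varepsilon)e^{-2u}du\ \ge\ \tfrac43\varepsilon\Big[\tfrac12-\big(\varepsilon t+\tfrac12\big)e^{-2\varepsilon t}-\varepsilon\Big].$$

Given the history at the restart, $q$ and $\xi$ have mean zero. The offset therefore only increases the conditional mean of $\|z\|^2$. Integrating (12) over a gap of length $\tau$ bounds the expected gain from below by
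$$\big(\tfrac23\varepsilon-2\varepsilon^2\big)\tau-\tfrac56\ \ge\ \tfrac12\varepsilon\tau-1 .$$
The interval $[0,m]$ splits into at most $n_1(m)+1$ gaps. The expectation in (5) is thus at least $\varepsilon m/2-1$, which proves part 1.

### C. The threshold policy

Let $w$ be arbitrary. Take $q$ and $\xi$ right-continuous and reset to zero at the transmission times $t_i\ge1$, and set $q=v=0$ for negative times. Define
$$\mathcal W=\int_0^m\|v\|^2dt+\sum_{t_i\le m}\|q(t_i^-)\|_S^2 .$$
Each transmission has $1\le\frac12\|q(t_i^-)\|_S^2$. Hence (12) and $M^{-1}\preceq2I$ give, on every sample path,
$$\int_0^m(\|z\|^2-\|w\|^2)\,dt+n_1(m)\le\int_0^m\big(2\delta\|q\|_1\|\xi\|_\infty+2\varepsilon^2\|\xi\|_\infty^2\big)dt-\tfrac12\mathcal W. \tag{15}$$

We first bound $\|q\|_1$. Fix $t$. By (9), some integer $k\in(t-L,t]$ satisfies $a^\top e^{-\Omega(t-k)}q(t)\ge\frac12\|q(t)\|_1$. The trigger ensures $|a^\top q(k)|\le\sqrt2$. Solving (11) on $(k,t]$, resets included, gives
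$$\tfrac12\|q(t)\|_1\le\sqrt2+\sqrt N\,\phi(t),\qquad \phi(t):=\int_{t-L}^t\|v\|+\sum_{t_i\in(t-L,t]}\|q(t_i^-)\| .$$
By Cauchy–Schwarz and Fubini, $\int_0^m\phi^2dt\le2L^2\mathcal W$. Also,
$$2\delta\|q\|_1\|\xi\|_\infty\le4\sqrt2\,\delta\|\xi\|_\infty+\frac{\phi^2}{4L^2}+16L^2\varepsilon^2\|\xi\|_\infty^2 .$$
The right side of (15) is therefore at most
$$\int_0^m\big(4\sqrt2\,\delta\|\xi\|_\infty+18L^2\varepsilon^2\|\xi\|_\infty^2\big)dt .$$

We next bound $\|\xi\|_\infty$. For a planar block $\xi_j$, put $f=\exp(\|\xi_j\|^2/4)$. Its Itô drift is $\varepsilon(1-\|\xi_j\|^2/4)f$. This is at most $\varepsilon(e-f)$, because $(2-u)e^u\le e$. Resets only decrease $f$. So $e^{\varepsilon t}(f-e)$ is a local supermartingale that is bounded below on bounded intervals, and $\mathbb Ef\le e$. By Jensen's inequality, $\mathbb E\|\xi\|_\infty^2\le4\ln(eN)$.

Using the value of $\varepsilon$ and $\ln(eN)\le N$, we conclude that
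$$\mathcal J\le8\sqrt2\,\varepsilon\sqrt{\frac{\ln(eN)}N}+\frac{\varepsilon\ln(eN)}{2N}\le12\,\varepsilon\sqrt{\frac{\ln(eN)}N}.\qquad∎$$

## Appendix II: Proof of Proposition 1

Consider processes of the form $dy=(Fy+Bw)\,dt+\chi G\,dW$, where $\chi\in[0,1]$ is adapted, and put $v_y=w-s^{-1}B^\top Xy$. For two such processes, (13) and Itô's formula give
$$\begin{aligned}d(y^\top Xy')={}&-s\big[(Cy)^\top Cy'-w^\top w'+v_y^\top v_{y'}\big]dt\\&+\chi\chi'\rho\,dt+(\chi'y+\chi y')^\top XG\,dW.\end{aligned} \tag{16}$$
Taking both equal to $e=\xi+q$, we obtain
$$\mathbb E\int_0^Ts(\|Ce\|^2-\|w\|^2)\,dt=\Gamma(\pi)-\mathbb E\int_0^Ts\|v_e\|^2dt. \tag{17}$$
The left side thus has maximum $\Gamma(\pi)$, attained by the feedback $w_\pi=s^{-1}B^\top Xe$.

Let $\pi$ attain $\Gamma_T$. Let each gap equal $T$ with probability $\frac12$, and draw it from $\pi$ otherwise. A gap then exceeds $t<T$ with probability $s(t)/2$, and its mean is at least $T/2$.

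During a gap, $w$ agrees with the input that $\mathrm P_2$ would apply if no transmission came, and this input is independent of the gap's length. By (17), the gap contributes at most $\Gamma_T/2$ in conditional expectation. The same holds for a gap cut at time $m$, as one sees by extending $w$ by zero. The expected number of gaps that start before $m$ is at most $2m/T+o(m)$ by the renewal theorem. Adding $\lambda$ per gap proves the claim. ∎

## Appendix III: Proof of Proposition 2

Fix a minimizing $\pi$, and write $\Gamma=\Gamma_T$ and $H=F+s^{-1}BB^\top X$. In $\|y(t)\|_X$, the matrix is evaluated at time $t$. The letters $j,k$ denote integers. We use the inequalities of Doob and of Burkholder–Davis–Gundy (BDG) as given in [13].

The plan is to start from $w_\pi$, confine the investment it makes to order $n\Gamma$, and scale it down. Under scaling, the gain decreases linearly while the investment decreases quadratically. This is the source of the square root.

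### A. Basic estimates

The function $1/s$ is constant on slots and nondecreasing, with values in $[\frac12,1]$. For a continuous $h$ with $h(0)=0$, summation by parts gives
$$\int_0^ks^{-1}dh=\frac{h(k)}{s(k^-)}-\sum_{0<j<k}a_jh(j),\qquad a_j\ge0,\quad\sum_ja_j\le\tfrac12, \tag{18}$$
where the $a_j$ are the jumps of $1/s$.

Let $d\hat\xi=F\hat\xi\,dt+\chi G\,dW$ with $\hat\xi(0)=0$. The case $\chi=1$ is $\xi$ itself. By (16),
$$\|\hat\xi(t)\|_X^2+\int_0^t\|v_{\hat\xi}\|^2\le\Gamma+\mathcal M_\chi(t),\qquad \mathcal M_\chi(t):=2\int_0^t\chi\,\hat\xi^\top XG\,dW. \tag{19}$$
Hence $\mathbb E\|\hat\xi(t)\|_X^2\le\Gamma$. Since $\|G^\top X\hat\xi\|^2\le\rho\|\hat\xi\|_X^2$, Doob's inequality gives $\|\sup_t|\mathcal M_\chi|\,\|_{L^2}\le4\Gamma$.

For any input $w$, with $d$ as in (8), define
$$\ell(k)=\int_0^k(Cq)^\top C\xi\,dt,\qquad b(k)=\int_0^k(Cq)^\top\zeta\,dt,\qquad D=\max_{k\le T}d(k),$$
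$$\tilde\ell(k)=-\int_0^ks^{-1}d(q^\top X\xi)-\int_0^kv_q^\top v_\xi\,dt. \tag{20}$$
By (16), $\ell-\tilde\ell$ is a martingale. Dropping $\|\zeta+C\xi\|^2$ from the integrand, we see that the left side of (14) is at least
$$\mathbb E\big[2\tilde\ell(\theta)+2b(\theta)-d(\theta)+\lambda\mathbf 1_{\theta<\sigma}\big]. \tag{21}$$

Applying (16) to $(q,q)$ also gives
$$d(k)\le\|q(k)\|_X^2+\int_0^k\|v_q\|^2dt\le2D. \tag{22}$$
The first inequality follows on dividing by $s$ and using (18). The second follows from
$$\|q(k)\|_X^2+\int_0^ks\|v_q\|^2dt=s(k^-)d(k)+\sum_{j<k}\pi_jd(j).$$

### B. Three lemmas

The first lemma is where the optimality of $\pi$ enters.

**Lemma 2.** *Let $de=He\,dt+G\,dW$ with $e(0)=0$. Then $\bar m:=\max_{k\le T}\mathbb E\|e(k)\|_X^2\le9\Gamma$.*

*Proof.* Put $g_k(w)=\mathbb E\int_0^k(\|C\xi+Cq\|^2-\|w\|^2)\,dt$, and abbreviate $g_k=g_k(w_\pi)$. The left side of (17) equals $\sum_k\pi_k(g_T(w)+g_k(w))$. Let $\pi'$ be $(1-\eta)\pi$ plus a mass $\eta$ at $k$. Then
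$$\Gamma\le\Gamma(\pi')\le(1-\eta)\Gamma+\eta\big(g_T(w_{\pi'})+g_k(w_{\pi'})\big).$$
Letting $\eta\downarrow0$ and using continuity in $\pi$, we get $g_T+g_k\ge\Gamma$ for $1\le k\le T$. The $\pi$-average of these quantities is $\Gamma$, so equality holds whenever $\pi_k>0$. Integrating (16) for $(e,e)$ over $[k,T]$ now gives
$$\mathbb E\|e(k)\|_X^2\le g_T-g_k+\sum_{j>k}\pi_j(g_j-g_k)\le g_T-g_k\le2g_T-\Gamma .$$
Next, (8) applied to $q=e-\xi$ gives $g_T\le2\,\mathbb E\int_0^T(Ce)^\top C\xi\,dt$. By (16) for $(e,\xi)$, together with (18) and $v_e=0$,
$$\mathbb E\int_0^T(Ce)^\top C\xi\,dt=\int_0^T\frac\rho s\,dt+\sum_{0<j<T}a_j\,\mathbb E(e^\top X\xi)(j)\le\Gamma+\tfrac12\sqrt{\bar m\Gamma}.$$
Thus $\bar m\le3\Gamma+2\sqrt{\bar m\Gamma}$, which implies $\bar m\le9\Gamma$. ∎

Lemma 2 controls fixed times, but a closed-loop scheduler can wait for a rare excursion. To prevent excursions, $\mathrm P_2$ runs a copy of $e$ whose noise is turned off near the boundary of an ellipsoid. The device is similar in spirit to the constrained random walk of [14].

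Let $\dot\Sigma=H\Sigma+\Sigma H^\top+GG^\top$. By Lemma 2, we can take $\Sigma(0)\succ0$ so small that $\operatorname{tr}(X(k)\Sigma(k))\le10\Gamma$ for all $k$. Define
$$dy=Hy\,dt+\chi G\,dW,\qquad y(0)=0,\qquad \chi=\Big(1-\frac{y^\top\Sigma^{-1}y}{2n}\Big)_+,\qquad \hat w=s^{-1}B^\top Xy .$$
The coefficients are Lipschitz in $y$. The solution is therefore unique, and it changes sign when $W$ does. The response to $\hat w$ is $q=y-\hat\xi$, and $v_q=-v_{\hat\xi}$. For this $\chi$, put
$$U=2\Gamma+\sup_t|\mathcal M_1|+\sup_t|\mathcal M_\chi|,\qquad Z=\int_0^T\|C\xi\|^2dt .$$
Then $\|U\|_{L^2}\le10\Gamma$, and $U$ dominates the left side of (19) for both $\xi$ and $\hat\xi$.

**Lemma 3.** *For the input $\hat w$ and every $k\le T$:*

1. *$\|y(k)\|_X^2\le20n\Gamma$ and $D\le40n\Gamma+3U$ almost surely;*
2. *$\|\tilde\ell(k)\|_{L^2}+\|d(k)\|_{L^2}\lesssim\Gamma$;*
3. *$\mathbb E[2\tilde\ell(T)-d(T)]\ge\Gamma/4-\mathbb EZ$.*

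*Proof.* 1) On any interval where $y^\top\Sigma^{-1}y>2n$, we have $\chi=0$, and hence $\frac d{dt}y^\top\Sigma^{-1}y=-\|G^\top\Sigma^{-1}y\|^2\le0$. By continuity, $y^\top\Sigma^{-1}y\le2n$ always. Now use $\|y\|_X^2\le\operatorname{tr}(X\Sigma)\,y^\top\Sigma^{-1}y$. By (22), $d(k)\le2\|y(k)\|_X^2+3U$, which bounds $D$.

2) The vector $X(k)^{1/2}y(k)$ is a stochastic integral. Its total quadratic variation is at most $9\Gamma$, by Lemma 2 and $\chi\le1$. The BDG inequality for each coordinate and Minkowski's inequality give $\mathbb E\|y(k)\|_X^4\lesssim\Gamma^2$. The claim follows from (18), (20) and (22).

3) Consider the noise-free trajectories of $\dot y=Hy$ and $\dot\xi=F\xi$ that start at time $t$ from the same column of $G$. Put $q=y-\xi$ and $w=s^{-1}B^\top Xy$. Let $\ell_t$, $d_t$ and $\nu_t$ be the integrals over $[t,T]$ of $(Cq)^\top C\xi$, $\|w\|^2-\|Cq\|^2$ and $\|C\xi\|^2$, each summed over the columns. Lemma 1 gives $d_t\ge0$. By (16) and summation by parts,
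$$\nu_t+2\ell_t-d_t=-\sum_{\text{columns}}\int_t^Ts^{-1}d\|y\|_X^2\ge\frac{\rho(t)}{s(t)}\ge\frac{\rho(t)}2 .$$

Return to the random process. Since $\mathbb Eyy^\top\preceq\Sigma$, we have $\mathbb E\chi\ge\frac12$. The Itô isometry and $\chi^2\le\chi$ give
$$\mathbb E[2\ell(T)-d(T)]=\int_0^T\big(2\ell_t\,\mathbb E\chi-d_t\,\mathbb E\chi^2\big)dt\ge\int_0^T\Big(\frac\rho2-\nu_t\Big)\mathbb E\chi\,dt\ge\frac\Gamma4-\mathbb EZ,$$
where we used $\int_0^T\nu_t\,dt=\mathbb EZ$. Finally, $\mathbb E\ell(T)=\mathbb E\tilde\ell(T)$. ∎

The true noise response $\xi$ cannot be confined in this way, so $\mathrm P_2$ abandons a phase when $\xi$ grows large. The time at which it does so must not be biased toward the peaks of $y$. The next lemma arranges this, using the dyadic argument behind Kolmogorov's continuity criterion [13, Ch. I].

**Lemma 4.** *For each $\beta\in(0,1)$ there is a randomized stopping time $\sigma\in\{1,\dots,T\}$, unchanged when $W$ changes sign, such that:*

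1. *$\|\xi(j)\|_X^2\lesssim\beta^{-1/4}\Gamma$ for all $j<\sigma$;*
2. *$\mathbb E[|\Psi_\sigma|\mathbf 1_{\sigma<T}]\le\beta\max_k\|\Psi_k\|_{L^2}$ for all functionals $\Psi_1,\dots,\Psi_T$ of $W$, adapted or not.*

*Proof.* Put $r(t)=\Gamma^{-1}\int_0^t\rho$. The martingale $\mathcal M_1$ is constant wherever $r$ is. Hence $\mathcal M_1(t)=\Gamma\,\bar{\mathcal M}(r(t))$ for a continuous process $\bar{\mathcal M}$ on $[0,1]$. Since $\xi$ is Gaussian and $\mathbb E\|\xi\|_X^2\le\Gamma$, the BDG and Minkowski inequalities give
$$\|\bar{\mathcal M}(u)-\bar{\mathcal M}(u')\|_{L^8}\lesssim|u-u'|^{1/2}.$$
For $j\ge0$ and $1\le i\le2^j$, let $I_{j,i}$ be the increment of $\bar{\mathcal M}$ over $[(i-1)2^{-j},i2^{-j}]$. Define the adapted, nondecreasing sequence
$$\Lambda_k=\sum_{(j,i):\ i2^{-j}\le r(k)}2^{j/2}I_{j,i}^4 .$$
Each pair $(j,i)$ enters at one deterministic index $k$. Therefore
$$\sum_k\|\Lambda_k-\Lambda_{k-1}\|_{L^2}\lesssim\sum_{j\ge0}2^j\,2^{j/2}\,2^{-2j},$$
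so the left side is at most an absolute constant $c_*\ge1$. The binary expansion of $r(k)$ uses at most one increment at each level, and hence
$$|\mathcal M_1(k)|\le\Gamma\Lambda_k^{1/4}\sum_{j\ge0}2^{-j/8}.$$

Let $\Theta$ be uniform on $[0,1]$ and independent of $W$. Let $\sigma$ be the first $k\ge1$ with $\Lambda_k>c_*\Theta/\beta$, or $T$ if there is none. It is even in $W$ because $\mathcal M_1$ is. Part 1 follows from (19). For $k<T$,
$$\mathbb P(\sigma=k\mid W)\le\beta(\Lambda_k-\Lambda_{k-1})/c_*,$$
and part 2 follows from Cauchy–Schwarz. ∎

### C. Completion of the proof

**Case 1: the noise alone is costly.** Suppose that $\mathbb EZ\ge\Gamma/8$. Take $w=0$ and $\sigma=T$.

Since $Z$ is the squared norm of a centered Gaussian element, $\mathbb EZ^2\le3(\mathbb EZ)^2$. The Paley–Zygmund inequality gives $\mathbb P(Z\ge\lambda/16)\ge\frac1{12}$. The variables $Z_\pm=\int_0^T\|\zeta\pm C\xi\|^2dt$ have the same law and satisfy $Z_++Z_-\ge2Z$. Hence $\mathbb P(Z_+\ge\lambda/16)\ge\frac1{24}$. The left side of (14) is at least $\mathbb E\min(Z_+,\lambda)\ge\lambda/384$.

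**Case 2: the offset can be exploited.** Suppose that some deterministic $w\in L^2[0,T]$ has $\max_k|b(k)|>100\sqrt{\Gamma D}$. This condition is open in $w$. We take the first such input in a fixed countable dense set, which makes the choice measurable in $\zeta$.

Multiply $w$ by a real number so that $\max_k|b(k)|=b(\sigma)=\lambda/4$ for a deterministic $\sigma$. Then $\sqrt{\Gamma D}\le\lambda/400$ and $D\le\lambda/400^2$. By (8), this bounds $w-B^\top X_\infty q$ in $L^2[0,T]$. It therefore bounds $w$ uniformly in $\zeta$, since $w$ is recovered from that signal through a linear differential equation.

For every $\theta\le\sigma$ we have $2b(\theta)+\lambda\mathbf 1_{\theta<\sigma}\ge\lambda/2$. By (18)–(20) and (22), $|\tilde\ell(k)|\le4\sqrt{DU}$. Thus (21) is at least
$$\lambda/2-D-8\sqrt{10\,\Gamma D}\ \ge\ \lambda/4 .$$

**Case 3: neither condition holds.** From here on, $\tilde\ell$, $b$, $d$ and $D$ refer to $\hat w$. Play
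$$w=\alpha\hat w,\qquad \alpha=\frac{\gamma\lambda}{\sqrt n\,\Gamma}\le\frac1{\sqrt n},$$
where $\gamma\le1$ is an absolute constant fixed below. With $f(k)=2\tilde\ell(k)-\alpha d(k)$, the quantity (21) becomes
$$\mathbb E\big[\alpha f(\theta)+2\alpha b(\theta)+\lambda\mathbf 1_{\theta<\sigma}\big]. \tag{23}$$
Lemma 3 and $d\ge0$ give $\mathbb Ef(T)\ge\Gamma/8$, and $\|f(k)\|_{L^2}\le c_1\Gamma$ for an absolute $c_1\ge1$. Take $\sigma$ from Lemma 4 with $\beta=1/(32c_1)$, and define
$$\Phi=f(T)\mathbf 1_{\sigma=T}-|f(\sigma)|\mathbf 1_{\sigma<T}+2b(\sigma).$$
Since $b$ is odd in $W$ and $\sigma$ is even, $\mathbb Eb(\sigma)=0$. Apply part 2 of Lemma 4 once with $\Psi_k=f(T)$ and once with $\Psi_k=f(k)$. This gives $\mathbb E\Phi\ge\Gamma/16$.

We next bound the sample paths. Part 1 of Lemmas 3 and 4 gives, for $j<\sigma$,
$$|(q^\top X\xi)(j)|\le\|y(j)\|_X\|\xi(j)\|_X+U\lesssim\sqrt n\,\Gamma+U .$$
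The left side vanishes at $j=T$. Also, $\alpha D\lesssim\sqrt n\,\Gamma+U$. Because Case 2 fails, every sample path of $\hat w$ satisfies
$$\max_k|b(k)|\le100\sqrt{\Gamma D}\lesssim\sqrt n\,\Gamma+U .$$
By (18) and (20), there is thus an absolute $c_2$ such that $R=c_2(\sqrt n\,\Gamma+U)$ has two properties:

- $2|b(k)|\le R$ for all $k$;
- $|f(k)|\le R$ whenever $k<\sigma$ or $k=\sigma=T$.

In particular, $\Phi\le2R$. It follows that
$$\alpha f(\theta)+2\alpha b(\theta)+\lambda\mathbf 1_{\theta<\sigma}\ \ge\ \alpha\Phi-(4\alpha R-\lambda)_+ .$$
Indeed, if $\theta=\sigma$, the left side is at least $\alpha\Phi$. If $\theta<\sigma$, the left side is at least $\lambda-2\alpha R$, and the right side is at most that number.

Choose $\gamma\le1/(8c_2)$, so that $4\alpha c_2\sqrt n\,\Gamma\le\lambda/2$. Using $(u-\lambda/2)_+\le u^2/(2\lambda)$ and $\|U\|_{L^2}\le10\Gamma$, we obtain
$$\mathbb E(4\alpha R-\lambda)_+\le\frac{800\,c_2^2\alpha^2\Gamma^2}{\lambda}\le800\,c_2^2\,\gamma\,\alpha\Gamma .$$
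For a small enough absolute $\gamma$, this is at most $\alpha\Gamma/32$. Then (23) is at least $\alpha\Gamma/32=\gamma\lambda/(32\sqrt n)$.

The three cases establish (14) with $c_0=\min(1/384,\ \gamma/32)$. ∎
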